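# No Seed Required: Trackable Drift Implies Blind Decomposition of Well-Separated Motor Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that decompose electromyography (EMG) during movement start from a seed, such as a calibration window or a separator fitted as if the mixing were static. We show that for well-separated units a seed is statistically unnecessary. Suppose that a tracker, shown the true past spikes, predicts the mixing ahead of time and fails at $K$ of $T$ samples. Success means that the predicted waveforms explain the recording to within a small fraction of their separation. Suppose also that, whatever the past, firing is sparse and refractory and any two units can fire together. Then a decoder that sees no labels makes $O(K\log T)$ errors, label switches included. The constant is polynomial in the number of units, the prediction lead and the inverse co-firing probability. The theorem needs no model of the drift, no stationarity, no independence between units and no rank condition. The spikes can be read off any probabilistic forecaster of the raw signal, at an extra cost proportional to its excess log-loss. As consequences, parametric drift with small bounded noise costs $O(\log T)$ errors, and for stationary mixing spike trains we find the exact drift bandwidth up to which spikes and waveforms can be recovered blindly as the noise vanishes. We do not claim that the decoders are computationally efficient.

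## 1 Introduction

Surface EMG is a sum of motor unit spike trains, each filtered by its own action potential. Convolutive blind source separation recovers these trains when the action potentials stay fixed [2, 3]. During movement they drift, and decomposition splits into two tasks: finding the units and following them.

Progress has concerned mostly the second task. Adaptive methods calibrate on a nearly static window and then update their filters [5, 6]. HarmonICA, by Clarke et al. [1], fits a low-rank compensator to the whole recording, but it refines a FastICA seed, and its yield falls to zero from a random start. Its theory shows that a good separator exists, given a static anchor window, full column rank and independent units. Dependent spike trains, rank deficiency and abrupt drift are left open.

This raises a question that precedes any choice of optimiser. Are there recordings in which the units can be followed once known, yet cannot be found? One might expect so. A tracker given the past spikes solves a regression problem. A blind decoder must choose spikes and drift together, and a flexible drift can make wrong spike trains fit.

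We prove that, for well-separated waveforms and non-degenerate refractory firing, finding is statistically almost as easy as following (Theorem 1). The reason is a balance of entropy. A blind observer's uncertainty about past spikes grows only through failures of the tracker, and it falls whenever those spikes would have improved a forecast. Since it cannot become negative, the blind forecast must usually agree with the labelled one. The labelled forecast is a mixture of the possible future spike patterns through a single matrix, so it plays the part of an anchor window at every instant. We show how to read waveforms, spikes and unit identities from it, and then apply the result to parametric, abrupt and bandlimited drift.

## 2 Related Work

**Decomposition under drift.** Klotz and Rohlén [4] analyse when a static linear filter isolates a unit. Blind methods for time-varying mixtures use a basis expansion of the channel [7] or a constant separating vector [8]. Per-survivor processing [9] attaches a channel tracker to each hypothesised symbol sequence, which anticipates our use of supervised tracking. We know of no earlier bound on blind error in terms of the failures of an arbitrary tracker.

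**Finite-alphabet mixtures.** The closest identifiability theory is that of Behr and Munk [10], who treat dependent finite-alphabet sources with as few as one channel. Their mixing is static and instantaneous, and their sufficient criterion asks that each source appear alone at some time. Our separation condition strengthens their alphabet separation boundary. In return the mixing may be convolutive and drifting, and the bound does not depend on how often a unit fires alone.

**Prediction and identification.** Self-supervised objectives identify sources under a fixed nonlinear mixing, given exponential-family structure [11, 12]. In our setting the mixing itself changes. Our entropy balance is a form of the conservation law for directed information [13], and related arguments arise in filter stability [14]. Passing from Bayesian to worst-case bounds by duality is standard in online learning [15]. The new steps are the use of this balance to remove the seed and a readout with polynomial error constants.

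**Sampling.** Landau [16] and Venkataramani and Bresler [17] give necessary density conditions for sampling scalar and vector bandlimited signals. The converse in Theorem 2 is a dimension count of that kind. Its positive part shows, through a zero–one law, that the count is also sufficient when mixing spike trains do the sampling.

## 3 Method

### 3.1 Preliminaries

**Time-varying convolutive model.** There are $M\ge2$ units with spikes $s(t)\in\{0,1\}^M$ for $1\le t\le T$, and we set $s(t)=0$ for $t\le0$. Action potentials last $Q$ samples. With $n=MQ$ and the extended source $\bar s(t)=(s_j(t-k))_{j\le M,\,0\le k<Q}$, the $N$-channel recording is

$$x(t)=H(t)\,\bar s(t)+\omega(t),\qquad H(t)\in\mathbb R^{N\times n}.\tag{1}$$

This covers both the raw and the extended, whitened signal of [1]. The recording is digitised, so $x(t)$ lies in a fixed finite set. No bound depends on the size of that set.

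The *waveform* of unit $j$ at onset $\tau$ consists of column $(j,k)$ of $H(\tau+k)$, for $0\le k<Q$. Fix any norm on $\mathbb R^N$, and measure a sequence of samples by the maximum over time. For a matrix, put $|G|=\max_{a\in\{0,1\}^n}\|Ga\|$.

**Separation.** A matrix $G$ is *$\Delta$-separated* if $\|Gc\|\ge\Delta$ for every nonzero $c\in\{-3,\dots,3\}^n$. In the Euclidean norm, full column rank gives separation by the least singular value. Rank is not needed, however: almost every matrix is separated for some $\Delta>0$, even when $N=1$.

**Tracking.** Let $\mathcal F_t$ be the labelled past $(s_{\le t},x_{\le t})$, and fix a tolerance $\gamma>0$. A *tracker with lead* $m\ge2Q+2$ outputs matrices $\hat H(t)$ that depend only on $\mathcal F_{t-m}$, and possibly on finite independent randomness. It *succeeds* at $t$ if

$$\hat H(t)\text{ is }25\gamma\text{-separated}\quad\text{and}\quad\|x(t)-\hat H(t)\bar s(t)\|\le\gamma .\tag{2}$$

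Otherwise it *fails*. The residual may contain noise, tracking error and unmodelled units.

**Sources.** For $0\le t\le T-m$, put $\tau=t+m-Q-1$ and

$$Y_t=\big(x(\tau-1),\dots,x(\tau+Q+1)\big),\qquad b_t=\big(s(\tau-Q),\dots,s(\tau+Q+1)\big).$$

The window $Y_t$ ends at time $t+m$, and the pattern $b_t$ lists the spikes that reach it. A spike at time $\tau$ or $\tau+1$ is *central*. We identify a spike $e$ with its coordinate vector. For $\theta>0$, a law $\mu$ on patterns is *$\theta$-regular* if it has three properties.

- **(R1) Refractoriness.** No unit fires at both central times.
- **(R2) Sparsity.** $\mu(b)\le\mu(b-e)/2$ whenever $b$ contains the central spike $e$.
- **(R3) Co-firing.** Any two central spikes of different units occur together with probability at least $\theta$.

These conditions are linear, so mixtures of regular laws are regular. We use two assumptions on the joint law of $(s,x)$.

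- **(A1) Trackability.** The expected number of failures is at most $K$, where $1\le K\le T$.
- **(A2) Regular firing.** Let $\kappa_t$ be the total variation distance from the law of $b_t$ given $\mathcal F_t$ to the set of $\theta$-regular laws. Then $\sum_t\mathbb E\kappa_t\le\kappa$.

**Common drive.** As an example, let $\zeta$ be any random process that includes the movement and the noise, so that $x(t)$ is a function of $\zeta$ and $s_{\le t}$. Given $\zeta$, let the units fire independently. Unit $j$ can fire once $R\ge2$ samples have passed since its last spike, and then does so with a probability $p_j(t,\zeta)\in[\rho,2\rho]$. If $\rho R\le1/4$, then (A2) holds with $m=2Q+R$, $\theta=\rho^2/4$ and $\kappa=0$ (§A.3). The spike trains may thus depend on each other and on the drift.

**Error count.** A decoder outputs, for each time $\tau$, $M$ spike indicators and $M$ waveforms. Given a reference mixing path and a tolerance, time $\tau$ is *correct under a permutation* $\pi_\tau$ if, after relabelling by $\pi_\tau$, all indicators equal $s(\tau)$ and all waveforms are within tolerance. Define

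$$\mathrm{Err}=\min_{\pi_1,\dots,\pi_T}\Big(\#\{\tau\text{ not correct under }\pi_\tau\}+\#\{\tau:\pi_\tau\ne\pi_{\tau+1}\}\Big).$$

The second term charges for switching between units mid-recording.

### 3.2 Reading Spike Trains off a Forecast

A *forecaster* maps the unlabelled past $x_{\le t}$ to a law $q_t$ for $Y_t$. Its total excess log-loss is

$$\eta=\sum_t\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_t\mid x_{\le t})\,\big\|\,q_t\big).$$

Subtracting a true waveform from a likely window that contains it gives a more likely window. To detect this, define the *overlap* $O_r(q;v)$ as the largest total mass of a measure on pairs $(z,z')$ such that

- $\|z-z'-v\|\le r$ on its support;
- its first marginal is at most $q$, and its second is at most $q/2$.

For finitely supported $q$ the overlap takes finitely many values, so the maxima below are attained. We write $B(z,r)$ for a closed ball.

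> **Algorithm 1: readout at time $\tau$**, with $q=q_t$, $Y=Y_t$ and $O_r=O_r(q;\cdot)$.
>
> 1. *Waveforms.* For each $u\in\{\tau,\tau+1\}$, start with an empty list $L_u$ and repeat $M$ times. Call $v$ eligible if it vanishes outside $[u,u+Q-1]$, $\|v\|>4\gamma$, $O_{2\gamma}(v)\ge\theta/2$, and $O_{10\gamma}(v\pm w)\ge\theta/2$ for both signs and all $w\in L_u$. Append an eligible $v$ with the largest $O_{2\gamma}(v)$.
> 2. *Identities.* Assign $w\in L_\tau$ and $w'\in L_{\tau+1}$ to the same unit if $O_{10\gamma}(w+w')<\theta/2$.
> 3. *Spikes.* Declare a spike for $w\in L_\tau$ if $q(B(Y-w,6\gamma))\ge q(B(Y,6\gamma))$.
> 4. *Labels.* Give $w\in L_\tau$ the label of the waveform within $8\gamma$ of it in the previous window's list for onset $\tau$.

If a step cannot be completed, its output is arbitrary. In particular, if step 4 does not give a bijection, any labelling is used. The algorithm never consults the tracker.

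## 4 Results

### 4.1 Main result

Put $\Lambda=\theta^{-2}+M$ and $g(K)=K\big(M+\ln(eT/K)\big)$.

**Theorem 1 (tracking implies blind decomposition).** *Fix a tracker with lead $m$, and count errors against its path $\hat H$ at tolerance $4\gamma$.*

*(a) Under (A1) and (A2), Algorithm 1 run on any forecaster satisfies*

$$\mathbb E\,\mathrm{Err}\le900\,\Lambda\,\big(m\,g(K)+\kappa+\eta\big).$$

*(b) There is a single randomised decoder, whose only input is $x(1),\dots,x(T)$, such that*

$$\mathbb E\,\mathrm{Err}\le900\,\Lambda\,\big(m\,g(K)+\kappa\big)$$

*for every law of $(s,x)$ that satisfies (A1) and (A2).*

The decoder in (b) is built from the tracking rule and the constants. It knows neither the drift nor the law of the spikes or noise, and it has no training data. Failures made while the tracker is still learning count towards $K$, so the tracker and the decoder are compared on recordings of the same length. A tracker that fails on a fraction $\varepsilon$ of samples yields a blind error fraction $O(\varepsilon\ln(e/\varepsilon)+\kappa/T)$.

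Some condition on firing is necessary. Take two independent Bernoulli trains of equal rate, with no refractory period. Exchanging both their spikes and their waveforms at every odd onset leaves the recording unchanged, and both versions are trackable.

### 4.2 Parametric and abrupt drift

**Corollary 1.** *Let $\mathcal H$ be a class of mixing paths that are $25\gamma$-separated at all times. Suppose it contains $\mathcal N\ge2$ paths such that every member is within $\gamma/2$ of one of them in $\max_t|\cdot|$. There is one blind decoder with the following property. Whenever (1) holds with $H\in\mathcal H$ and $\|\omega(t)\|\le\gamma/2$, and (A2) holds, its expected number of wrongly decoded samples and label switches is at most*

$$900\,\Lambda\,\big(m^2(M+\ln eT)\ln\mathcal N+\kappa\big).$$

Consider the drift $H(t)=(I+U(t)V^\top)H^*$ of [1], with $U(t)$ produced by a Lipschitz network from a bank of sinusoids. If the network, $V$ and $H^*$ have $P$ bounded parameters in all, then $\ln\mathcal N=O(P\ln(C/\gamma))$ for a constant $C$ independent of $T$. Under the separation and noise conditions of the corollary and the common drive of §3.1, this class is therefore decoded with $O(\log T)$ errors. No anchor, independence or rank condition is used. Allowing $J$ abrupt resets at unknown times gives $\ln\mathcal N=O((J+1)P\ln(C/\gamma)+J\ln T)$.

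### 4.3 Bandlimited drift

For drift of positive bandwidth, $\ln\mathcal N$ grows linearly in $T$, and Corollary 1 does not give a vanishing error rate. Theorem 1 still does, up to the exact limit.

In this subsection $s$ is a stationary process on $\mathbb Z$, of which the tracker sees positive times. We assume that its past tail $\bigcap_k\sigma(s(t):t\le-k)$ is trivial, as it is for every strongly mixing process. We also assume that the law of $2Q+2$ consecutive samples is $\theta$-regular.

Let $\mathcal B\neq0$ be a linear space of $N\times n$ matrices, the directions of drift. Define

$$\beta^*=\min_{0\ne F\subseteq\mathcal B}\frac{\mathbb E\dim\big(F\bar s(0)\big)}{\dim F},\tag{3}$$

where $F$ ranges over subspaces and $Fa=\{Ga:G\in F\}$. The ratio counts measurements per sample per unknown.

Let $S\subseteq\mathbb R/\mathbb Z$ be closed and symmetric, with Lebesgue measure $|S|$. Fix $A,\Delta>0$. Let $\mathcal H(S)$ consist of the paths $H(t)=H^*+f(t)$, $t\in\mathbb Z$, such that

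- $|H^*|\le A$, $f(t)\in\mathcal B$ and $|f(t)|\le A$;
- the distributional Fourier transform of $f$ is supported in $S$;
- every $H(t)$ is $\Delta$-separated.

The recording is $H(t)\bar s(t)$ plus noise, rounded. The mixing and noise are jointly independent of $s$, and $\|x(t)-H(t)\bar s(t)\|\le\sigma$.

**Theorem 2 (critical bandwidth).** *Under the assumptions of this subsection:*

*(a) Let $|S|<\beta^*$, $\alpha>0$ and $0<\gamma\le\Delta/25$. There is $\sigma>0$ such that, for all large $T$, one blind decoder has $\mathbb E\,\mathrm{Err}\le\alpha T$ for every $H\in\mathcal H(S)$. Errors are counted against the true $H$ at tolerance $5\gamma$.*

*(b) Let $S$ be a finite union of arcs with $|S|>\beta^*$, and suppose some $H^*$ with $|H^*|\le A$ is $2\Delta$-separated. There is $c>0$ such that, for all large $T$, every estimator $\tilde H$ satisfies*

$$\sup_{H\in\mathcal H(S)}\ \frac1T\sum_{t=1}^T\mathbb E\|\tilde H(t)-H(t)\|_{\mathrm F}^2\ge c,$$

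*even when it is given all spikes and the noiseless recording. In particular, the conclusion of (a) fails for small $\alpha$ and $\gamma$.*

The absence of labels therefore costs no bandwidth. Only the measure of $S$ matters, so the drift may contain high frequencies. For the rank-$r$ drift of [1], where $W=V^\top H^*$, the limit is explicit.

**Proposition 1 (low-rank drift).** *Let $\mathcal B=\{UW:U\in\mathbb R^{N\times r}\}$ with $r\le Q$. In addition to the assumptions above, suppose no unit fires twice in $r$ consecutive samples. Then for almost every $W\in\mathbb R^{r\times n}$,*

$$\beta^*=\mathbb P\big(\bar s(0)\ne0\big)/r .$$

## 5 Limitations

The results are statistical. The decoder of Theorem 1(b) comes from a minimax argument, and step 1 of Algorithm 1 is a search for which we give no efficient procedure. Nothing here shows that gradient descent succeeds from a random start, and a seed may still be computationally valuable.

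Separation is imposed at each sample. For smooth action potentials, or many units per channel, it demands a very high signal-to-noise ratio. The constants are polynomial but far too large for recordings of a few seconds. Stretches in which a unit is derecruited violate (R3) and are charged to $\kappa$.

Theorem 2 gives no rate in $\sigma$ and does not treat $|S|=\beta^*$. Its converse concerns waveforms, and spike times alone may remain recoverable above $\beta^*$.

## 6 Conclusion

For well-separated units with regular firing, any drift that can be tracked from labels can be decomposed without them. The number of errors exceeds the number of tracking failures by at most a polynomial constant and a logarithm. A forecast of the raw signal replaces the anchor window, and refractoriness keeps the labels consistent. Within this regime, a blind recovery guarantee for a new drift model follows from a supervised prediction bound.

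## Appendix A: From tracking to blind decomposition

### A.1 Setup

Entropies, written $\mathrm{Ent}$, are in nats. Let $h^2(p,q)=\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2$. We use the standard inequalities $\mathrm{TV}\le h$, $h^2\le2\,\mathrm{TV}$ and $h^2\le\mathrm{KL}$. The function $g$ is increasing and concave on $[0,T]$.

Until the end of the proof of Theorem 1(a), the tracker is deterministic and $K\in[0,T]$ is its expected number of failures.

### A.2 Results

**Lemma 1 (labels add little to a forecast).** 

$$\sum_{t=0}^{T-m}I(s_{\le t};Y_t\mid x_{\le t})\le m\,g(K).$$

*Proof.* Put

$$u_t=\mathrm{Ent}(s_{\le t}\mid x_{\le t}),\quad i_t=I(s_{\le t};x(t+1)\mid x_{\le t}),\quad a_t=\mathrm{Ent}(s(t)\mid s_{<t},x_{\le t}).$$

The chain rule gives $u_{t+1}=u_t-i_t+a_{t+1}$. Since $u_0=0$ and $u_T\ge0$, we have $\sum_{t<T}i_t\le\sum_{t\le T}a_t$.

If the tracker succeeds at $t$, then $s(t)$ is the only binary vector that completes $s_{<t}$ to a residual of at most $\gamma$. Indeed, two such vectors would contradict separation. So $s(t)$ can be guessed from $(s_{<t},x_{\le t})$ with error probability at most the failure probability $f_t$. Fano's inequality gives $a_t\le f_t(M+\ln(e/f_t))$, and concavity gives $\sum_ta_t\le g(K)$.

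Finally,

$$I(s_{\le t};Y_t\mid x_{\le t})\le\sum_{k=0}^{m-1}I\big(s_{\le t};x(t+k+1)\mid x_{\le t+k}\big)\le\sum_{k=0}^{m-1}i_{t+k}.$$

Sum over $t$. $\square$

For the next lemma, fix $25\gamma$-separated matrices $\hat H(u)$ for $\tau-1\le u\le\tau+Q+1$. Let $\mathbf H$ be the linear map from patterns to windows given by $(\mathbf Hc)(u)=\hat H(u)\bar c(u)$. Every coordinate of $c$ occurs in some $\bar c(u)$, so

$$\|\mathbf Hc\|\ge25\gamma\quad\text{for every nonzero integer }c\text{ with entries in }[-3,3].\tag{4}$$

Call the readout *good* if each list $L_u$ consists of one vector within $4\gamma$ of $\mathbf He$ for each spike $e$ at time $u$, and steps 2 and 3 make no mistake.

**Lemma 2 (stable readout).** *Let $b$ have a $\theta$-regular law $\mu$. Let $Z$ satisfy $\|Z-\mathbf Hb\|\le\gamma$ and have a finitely supported law $\nu$. For any finitely supported $q$, the readout from $q$ and $Y=Z$ is good except with probability $36\Lambda\,h^2(q,\nu)$.*

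*Proof.* The claim is trivial if $h=h(q,\nu)>\theta/6$, so assume $h\le\theta/6$.

*Passing from $q$ to $\nu$.* Take a measure feasible for $O_r(q;v)$ and multiply it by $a(z)a(z')$, where $a=\min(1,\nu/q)$. It becomes feasible for $\nu$ and loses mass at most $\frac32\mathrm{TV}(q,\nu)$. By symmetry,

$$|O_r(q;v)-O_r(\nu;v)|\le\theta/4.\tag{5}$$

*Overlaps under $\nu$.* Extend $\mu$ by zero off binary patterns, and for integer $c$ put

$$o(c)=\sum_b\min\{\mu(b),\mu(b-c)/2\}.$$

The law $\nu$ gives mass $\mu(b)$ to each of the disjoint balls $B(\mathbf Hb,\gamma)$. If $z,z'$ lie in the balls of $b,b'$ and $\|z-z'-v\|\le r$, then

$$\|\mathbf H(b-b')-v\|\le r+2\gamma.\tag{6}$$

Let $c$ have entries in $[-2,2]$, and let $r\le10\gamma$ and $\|v-\mathbf Hc\|\le8\gamma$. Then (4) and (6) force $b-b'=c$. Hence

$$O_r(\nu;v)\le o(c),\quad\text{with equality if }\|v-\mathbf Hc\|\le r-2\gamma.\tag{7}$$

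Equality holds in that case because every pair of points from the balls of $b$ and $b-c$ is allowed.

*Values of $o$.* Let $e,e'$ be distinct central spikes, and write $p(e)$ for the probability that $e$ occurs.

1. By (R2), $o(e)=p(e)$.
2. Let $e,e'$ belong to different units. They occur together with probability at least $\theta$. By (R2), $e$ occurs without $e'$ with probability at least $2\theta$. In particular $p(e)\ge3\theta$.
3. For different units, $o(e\pm e')\ge\theta$. Indeed, by (R2) each pattern $a$ containing both spikes contributes at least $\mu(a)$, through the term $b=a$ for the sum and $b=a-e'$ for the difference.
4. For the same unit, $o(e+e')=0$ by (R1). Also $o(c)=0$ if $c$ has an entry $\pm2$.
5. Let $c\ne e$ have entries in $\{0,\pm1\}$, be supported at the time of $e$, and have $c_e\neq0$. Then $o(c)\le p(e)-\theta$. If $c_e=-1$, this follows from $o(c)\le p(e)/2$. If $c_e=1$, then $c_{e'}\ne0$ for another unit's spike $e'$. Every contributing $b$ contains $e$ and has a prescribed value at $e'$, so item 2 applies.

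*Step 1.* Suppose $L_u$ so far approximates, within $4\gamma$, the waveforms of a proper subset $E$ of the spikes at time $u$. For any remaining spike $e$, the vector $\mathbf He$ is eligible, by (5), (7) and items 1–3.

Conversely, let $v$ be eligible. By (5), $O_{2\gamma}(\nu;v)>0$. By (6), $v$ is then within $4\gamma$ of some $\mathbf Hc$ with entries of $c$ in $\{0,\pm1\}$. Since $\|v\|>4\gamma$, we have $c\ne0$. At each window time $u'\notin[u,u+Q-1]$ we have $v(u')=0$, so separation gives $\bar c(u')=0$. These equations cover all pattern times other than $u$, so $c$ is supported at $u$.

Moreover $c$ vanishes on $E$. Otherwise some $c\pm e'$ with $e'\in E$ would have an entry $\pm2$, and (5), (7) and item 4 would contradict eligibility. Thus $c_e\ne0$ for a remaining spike $e$. If $c\ne e$, item 5 gives

$$O_{2\gamma}(q;v)\le p(e)-\tfrac34\theta<p(e)-\tfrac14\theta\le O_{2\gamma}(q;\mathbf He).$$

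So the maximiser approximates a new waveform. By induction both lists are right.

*Step 2.* By (5), (7) and items 3 and 4, the tested overlap is at most $\theta/4$ for the same unit and at least $3\theta/4$ otherwise.

*Step 3.* The balls $B(\mathbf Hc,11\gamma)$, for $c$ with entries in $\{0,\pm1\}$, are disjoint by (4). Let $d(c)^2$ be the contribution of that ball to $h^2$, so that $\sum_cd(c)^2\le h^2$. Any set $C$ with $B(\mathbf Hc,\gamma)\subseteq C\subseteq B(\mathbf Hc,11\gamma)$ has $\nu(C)=\mu(c)$. The triangle inequality in $\ell^2$ then gives

$$\big|\sqrt{q(C)}-\sqrt{\mu(c)}\big|\le d(c).$$

The two balls compared for a spike $e$ are such sets, for $c=b-e$ and $c=b$. If $b$ contains $e$ then $\mu(b-e)\ge2\mu(b)$, and otherwise $\mu(b-e)=0$. A wrong decision therefore requires

$$d(b)+d(b-e)\ge(\sqrt2-1)\sqrt{\mu(b)},$$

and so $\mu(b)\le12\big(d(b)^2+d(b-e)^2\big)$. Summing over such $b$ and over the $M$ spikes bounds the probability of a mistake by $24Mh^2$. $\square$

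**Proof of Theorem 1.** (a) Condition on $\mathcal F_t$. This fixes $q_t$ and the tracker's matrices throughout the window. Let $p_t$ be the conditional law of $Y_t$, and let $\varepsilon_t$ be the conditional probability of a failure in the window. We claim that

$$\mathbb P(\text{readout not good}\mid\mathcal F_t)\le145\Lambda\big(\mathrm{KL}(p_t\|q_t)+\varepsilon_t+\kappa_t\big).\tag{8}$$

If one of the matrices is not $25\gamma$-separated, then $\varepsilon_t=1$ and (8) is trivial. Otherwise, couple $b_t$ with a pattern $b$ of regular law so that they differ with probability $\kappa_t$. Put $Z=Y_t$ if $b=b_t$ and the window has no failure, and $Z=\mathbf Hb$ otherwise. Then $(b,Z)=(b_t,Y_t)$ except with probability $\varepsilon_t+\kappa_t$. The law $\nu$ of $Z$ satisfies

$$h^2(q_t,\nu)\le2h^2(q_t,p_t)+2h^2(p_t,\nu)\le2\,\mathrm{KL}(p_t\|q_t)+4(\varepsilon_t+\kappa_t).$$

Lemma 2 now gives (8).

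Since $q_t$ depends only on $x_{\le t}$, Lemma 1 gives

$$\sum_t\mathbb E\,\mathrm{KL}(p_t\|q_t)=\sum_tI(s_{\le t};Y_t\mid x_{\le t})+\eta\le m\,g(K)+\eta.$$

Also $\sum_t\mathbb E\varepsilon_t\le(Q+3)K\le m\,g(K)$.

Call a time bad if its readout is not good or if it is one of the $m-1$ times with no window. Distinct waveforms with the same onset are at least $25\gamma$ apart, and each estimate is accurate to $4\gamma$. Step 4 therefore preserves the labelling between consecutive good times. Each bad time costs at most one incorrect sample and two switches, so

$$\mathbb E\,\mathrm{Err}\le435\Lambda\big(2m\,g(K)+\kappa+\eta\big)+3m.$$

For a randomised tracker, condition on its randomness, which changes neither the law of $(s,x)$ nor the algorithm, and use the concavity of $g$. Finally, replace the expected number of failures by the bound $K\ge1$ of (A1). The term $3m$ is then absorbed into the constant 900.

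(b) The pairs $(s,x)$ form a finite set. The laws on it that satisfy (A1) and (A2) form a convex set. Indeed, (A1) is linear in the law $\mathbb P$, and

$$\mathbb E\kappa_t=\sum_{\text{pasts }a}\ \min_{\mu\text{ regular}}\tfrac12\big\|\mathbb P(a,b_t=\cdot)-\mathbb P(a)\mu\big\|_1$$

is convex in $\mathbb P$, because the regular laws form a convex set.

For each such law, apply (a) to its own conditional forecasts, for which $\eta=0$. This gives a deterministic decoder that meets the bound under that law. Since $\mathrm{Err}$ is an integer in $[0,2T]$, deterministic decoders have only finitely many distinct loss functions. The minimax theorem gives one mixture of them that meets the bound under all the laws at once. $\square$

**Proof of Corollary 1.** We use the randomised consistent learner of [18]. Put the $\mathcal N$ paths in random order. At time $t$, output the value of the first path whose residuals up to time $t-m$ are all at most $\gamma$.

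Fix $(s,x)$. Each path has a first time at which its residual exceeds $\gamma$, and for at least one path this time is infinite. A path is used only if its time strictly exceeds those of all paths before it. In position $i$ this has probability at most $1/i$, so the expected number of such records is at most $1+\ln\mathcal N$.

The last record never fails, and each other record fails at most $m$ times before it is dropped. Hence (A1) holds with $K=\min(T,m\ln\mathcal N)$. Apply Theorem 1(b). $\square$

### A.3 The common-drive example

Condition on $\zeta$ and $s_{\le t}$. Property (R1) holds because $R\ge2$.

Removing a central spike from a possible continuation changes its probability in two ways. It deletes one factor of at most $2\rho$, and it inserts at most $R$ factors of at least $1-2\rho$. The ratio in (R2) is therefore at most $2\rho/(1-2\rho)^R\le4\rho\le1/2$. This bound survives summation over the spikes between time $t$ and the pattern.

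With $m=2Q+R$ we have $\tau-t\ge R$. Each central spike then has probability at least $\rho(1-2\rho)^{R-1}\ge\rho/2$. Conditional independence gives (R3) with $\theta=\rho^2/4$. The law given $\mathcal F_t$ is a mixture of these regular laws, so $\kappa=0$.

## Appendix B: Bandlimited drift

### B.1 Setup

We work under the assumptions of §4.3 and use one classical result.

**Cartwright–Levinson theorem** [19]. *Let $\phi(z)=\int_I\psi(\xi)e^{2\pi i\xi z}d\xi$, with $\psi$ integrable on a bounded interval $I$ and $\phi\not\equiv0$. Then $\phi$ has at most $(|I|+o(1))R$ zeros in $[-R,0]$, counted with multiplicity.*

Any coordinate of $\bar s$ can be placed at a central time by a shift. So (R2) implies that deleting a spike from a value of $\bar s$ does not lower its probability. By (R3) every coordinate is sometimes active, and hence the possible values of $\bar s$ span $\mathbb R^n$. Let $p_{\min}$ be the least probability of a possible value.

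### B.2 Results

**Lemma 3 (uniqueness from the past).** *Let $|S|<\beta^*$. Almost surely the following holds. Suppose $D(t)=G+f(t)$, where $G$ is a constant matrix and $f$ is bounded, $\mathcal B$-valued and has spectrum in $S$. If $D(t)\bar s(t)=0$ for all sufficiently negative $t$, then $D\equiv0$.*

*Proof.* Let $S_\delta$ be the closed $\delta$-neighbourhood of $S$. Since $S$ is closed, we can choose $\delta>0$ with

$$2\delta Nn<\min\big(\beta^*-|S_\delta|,\ p_{\min}\big).\tag{9}$$

Put $I_0=[-\delta,\delta]$, and let $I_1,\dots,I_p$ be the arcs that make up $S_\delta\setminus I_0$.

Let $\mathcal W$ be the Hilbert space of square-summable complex matrix sequences $y$ whose Fourier transform is supported in $\bigcup_i I_i$ and takes values in the complexification $\mathcal B_{\mathbb C}$ off $I_0$. Write $y=\sum_iy_i$ for the decomposition by arcs. Define

$$\mathcal K=\{y\in\mathcal W:\ y(t)\bar s(t)=0\text{ for all sufficiently negative }t\}.$$

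A nonzero $D$ as in the statement, multiplied by a suitable rapidly decreasing sequence with spectrum in $I_0$, gives a nonzero element of $\mathcal K$. It suffices to show that $\mathcal K=0$ almost surely.

*The values of $\mathcal K$ form a fixed space.* Let $E_t=\{(y_0(t),\dots,y_p(t)):y\in\mathcal K\}$. Imposing the constraints only at times $\le-k$ defines a closed subspace $\mathcal K_k$ of $\mathcal W$. By Gram–Schmidt applied to the constraints, its projection is a measurable function of the spikes up to time $-k$. The space $E_t$ is the increasing limit of the finite-dimensional evaluation spaces of the $\mathcal K_k$, so it is tail-measurable. It is therefore almost surely constant. By stationarity it equals one space $E$ for all $t$.

If a linear form $\sum_i\ell_i$ annihilates $E$, then $\sum_i\ell_i(y_i(t))=0$ for all $t$ and all $y\in\mathcal K$. The summands have disjoint spectra, so each vanishes. Thus $E=F_0\times\dots\times F_p$ for fixed spaces $F_i$.

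*Counting zeros.* Suppose $d=\dim E>0$. Choose $d$ elements of $\mathcal K$ whose values at time 0 form a basis of $E$. Lift each arc to an interval of $\mathbb R$, and extend the components to entire functions

$$y_i(z)=\int_{I_i}\hat y(\xi)e^{2\pi i\xi z}d\xi .$$

These take values in $F_i$, because $\hat y$ does so almost everywhere on $I_i$.

Let $\phi(z)$ be the determinant of the $d$ resulting vectors, in a basis of $E$ adapted to the product. Then $\phi(0)\ne0$. Also, $\phi$ is the Fourier transform of an integrable function on an interval of length $\sum_i|I_i|\dim F_i$.

Put $F=\sum_{i\ge0}F_i$ and $F'=\sum_{i\ge1}F_i$. At each sufficiently negative integer $t$, all $d$ vectors lie in the kernel of the map $(G_i)\mapsto\sum_iG_i\bar s(t)$ on $E$. This map has rank $\dim(F\bar s(t))$, so $\phi$ vanishes at $t$ to at least that order. A process with trivial tail is ergodic. The ergodic theorem and the Cartwright–Levinson theorem therefore give

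$$\mathbb E\dim(F\bar s(0))\le\sum_i|I_i|\dim F_i\le2\delta Nn+|S_\delta|\dim F'.\tag{10}$$

The sets $I_0$ and $S_\delta\setminus I_0$ are symmetric. So $F'$ is invariant under conjugation, and is the complexification of a subspace of $\mathcal B$. If $F'\ne0$, the left side of (10) is at least $\beta^*\dim F'$. If $F'=0$, then $F\ne0$ and the left side is at least $p_{\min}$. Both cases contradict (9). Hence $E=0$ and $\mathcal K=0$. $\square$

**Proof of Theorem 2(a).** By tail triviality and reverse martingale convergence, the law of $b_t$ given the spikes up to time $t$ approaches its stationary law as $m\to\infty$. Let $\delta_m\to0$ be the expected total variation distance between the two. The mixing and noise are independent of $s$, so by Jensen's inequality (A2) holds with $\kappa=\delta_mT$. Fix $m$ with $900\Lambda\delta_m\le\alpha/2$.

At time $t$, let the tracker choose any $H'\in\mathcal H(S)$ with $\|x(u)-H'(u)\bar s(u)\|\le\sigma$ for $Q\le u\le t-m$, and output $H'(t)$. The true path is one such choice.

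The difference $H'-H$ lies in the set $\mathcal D$ of paths $G+f$ as in Lemma 3 with $|G|\le2A$ and $|f(t)|\le2A$. This set is shift-invariant and compact under pointwise convergence. Let $\mathcal E_L$ be the event that some $D\in\mathcal D$ satisfies

$$|D(0)|\ge\gamma/2\quad\text{and}\quad\|D(u)\bar s(u)\|\le1/L\ \text{ for }-L\le u\le-m.$$

These events decrease in $L$. On their intersection, compactness gives a nonzero $D$ with $D(u)\bar s(u)=0$ for all $u\le-m$. By Lemma 3, $\mathbb P(\mathcal E_L)\to0$.

Given $\varepsilon\in(0,1)$, choose $L$ with $\mathbb P(\mathcal E_L)\le\varepsilon/2$, and put $\sigma=\min(\gamma/2,1/(2L))$. By stationarity, for $t\ge L+Q$ we have $|\hat H(t)-H(t)|<\gamma/2$ except with probability $\varepsilon/2$. At such times the tracker succeeds.

For large $T$, the expected number of remaining times is at most $\varepsilon T$, uniformly in $H$. Each affects at most $Q$ onsets. Theorem 1(b) therefore gives, against the true path at tolerance $5\gamma$,

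$$\mathbb E\,\mathrm{Err}/T\le900\Lambda m\,\varepsilon\big(M+\ln(e/\varepsilon)\big)+\alpha/2+Q\varepsilon .$$

This is at most $\alpha$ for small $\varepsilon$. $\square$

**Proof of Theorem 2(b).** Let $F$ attain the minimum in (3). Choose a symmetric finite union of closed arcs $S'$ in the interior of $S$, with $|S'|>\beta^*$. Let $k$ be a real, even, summable kernel whose Fourier series equals 1 on $S'$ and is supported in $S$.

Let $\xi$ be a $T$-periodic $F$-valued sequence. Over one period, take its coordinates in an orthonormal basis to be independent, with density $a^{-1}\cos^2(\pi z/2a)$ on $[-a,a]$. This density has Fisher information $\pi^2/a^2$. Put $f=k*\xi$ and $H=H^*+f$. For a small $a$ independent of $T$, we have $|f(t)|\le\min(A,\Delta/6)$, and so $H\in\mathcal H(S)$.

Given $s$, let $\mathcal V$ be the space of $T$-periodic $F$-valued sequences $v$ with frequencies in $S'$ and $v(t)\bar s(t)=0$ for $1\le t\le T$. Counting constraints gives

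$$\mathbb E\dim\mathcal V\ge(|S'|-\beta^*)\,T\dim F-O(1).$$

Take inner products over one period, and let $v\in\mathcal V$ be a unit vector. Then $k*v=v$ and $\langle f,v\rangle=\langle\xi,v\rangle$. Moving $\xi$ along $v$ leaves the noiseless recording unchanged, and hence also the estimator.

Let $p$ be the density of $\xi$. Integration by parts along $v$, as in the van Trees inequality [20], gives

$$\mathbb E\big[\langle H-\tilde H,v\rangle\,(-\partial_v\ln p(\xi))\ \big|\ s\big]=1.$$

By Cauchy–Schwarz, $\mathbb E[\langle H-\tilde H,v\rangle^2\mid s]\ge a^2/\pi^2$. Summing over an orthonormal basis of $\mathcal V$ and averaging over $s$ proves the lower bound.

For the last claim, suppose a decoder as in (a) existed, and run it on the rounded noiseless recording. At correct times, matching its waveforms to the nearest ones of $H^*$ identifies the permutation. After clipping at the other times, this estimates $H$ with mean squared error $O(\gamma^2+\alpha)$. That contradicts the lower bound when $\alpha$ and $\gamma$ are small. $\square$

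**Proof of Proposition 1.** Write $p=\mathbb P(\bar s\ne0)$. Almost every $W$ maps every set of at most $r$ linearly independent binary vectors to independent vectors. Fix such a $W$. Then $\dim\mathcal B=Nr$ and $\mathbb E\dim(\mathcal B\bar s)\le Np$, so $\beta^*\le p/r$.

No unit fires twice in $r\le Q$ consecutive samples, so each coordinate of $\bar s$ is active with probability at most $p/r$.

Let $L\subset\mathbb R^r$ be a subspace of dimension $l<r$. The binary vectors $a$ with $Wa\in L$ span a space of dimension at most $l$. Choose a set $J$ of at most $l$ coordinates on which this space projects injectively. Deleting the spikes outside $J$ is injective on those vectors, keeps nonzero vectors nonzero, and does not lower their probability. Hence

$$\mathbb P(\bar s\ne0,\ W\bar s\in L)\le\mathbb P(\text{some coordinate in }J\text{ is active})\le lp/r .$$

It follows that $\mathbb P(W\bar s\notin C^\perp)\ge p\dim C/r$ for every subspace $C\subseteq\mathbb R^r$.

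Now identify a subspace $F\subseteq\mathcal B$ with a space of matrices $U$. Let $C_i$ be the space of $i$-th rows of those $U\in F$ whose first $i-1$ rows vanish. Then $\sum_i\dim C_i=\dim F$. Each $i$ with $W\bar s\notin C_i^\perp$ supplies a vector of $F\bar s$ whose first nonzero entry is the $i$-th, and these vectors are independent. Therefore

$$\mathbb E\dim(F\bar s)\ge\sum_i\mathbb P(W\bar s\notin C_i^\perp)\ge\frac pr\dim F .\qquad\square$$
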